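\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Distribution Optimization by Monotone Rules in Markov Decision Processes for Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies distribution optimization in the Markov decision
process (MDP) of a lossless battery with continuous actions and an
exogenous finite Markov-modulated input. The steady-state output must
dominate a prescribed law in the second order, and the capacity should
be as small as possible. Suppose that the transition probabilities from
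any two states differ by at most a factor $\psi$. We prove that every
feasible target is met by a single monotone curve from available energy
to release. The curve needs at most $\psi-1$ periods of rated output
more capacity than the best history-dependent policy, even under power
limits. This gap does not depend on the target or on the number of
states, it is zero for independent inputs, and its linear order in
$\psi$ is sharp. With this extra capacity, a curve and an output cap
match the global optimum of every metric that is monotone in the convex
order, including mean-variance metrics. A globally convergent iteration
learns an approximate curve from recorded inputs alone. For general
ergodic inputs a single curve can fail. In that case, and without power
limits, a Bellman equation for the time-reversed chain gives the least
capacity up to twice the uniform mixing time. It also determines all
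attainable output laws up to an additive constant in the capacity.
\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are usually optimized for the long-run
mean of their rewards. Many systems are also judged by how the rewards
fluctuate. A wind farm, for example, installs a battery to make its
output steadier. The variance is one measure of steadiness, but the grid
also cares about rare deep shortfalls, asymmetry, and heavy tails. All
of these are features of the steady-state distribution of the output.
It is therefore natural to ask which distributions can be delivered, by
which policies, and with how much storage.

One thread of research deals with the steady-state variance in general
MDPs \citep{Filar89,Sobel94}. \citet{Xia20} derives a performance
difference formula for the mean-variance metric, turns it into a local
policy iteration, and applies it to a wind farm with a battery.
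\citet{XiaMa23} find the global optimum of the same metric by a search
over one parameter. \citet{Xia20} closes with two questions: how to
work from data without a model, and how to pass from the variance to
higher moments or to the whole distribution. For the whole
distribution, \citet{Haskell13} express stochastic dominance
constraints as linear programs over occupation measures, which require
the model. \citet{Bauerle26} use gradient descent to shape the law of a
finite-horizon cumulative reward.

Another thread looks for simple policies for storage systems, one
expected utility at a time. With independent inputs and a concave
utility, the monotonicity of optimal policies is classical
\citep{Schechtman77}, and fixed-fraction policies are within constant
gaps of the optimal utility \citep{Shaviv16,Arafa17}. For a battery of
capacity $B$, drift-based policies lose $O(1/B)$ in utility
\citep{Huang13}. A two-level policy loses $O((\log B)^2/B^2)$ for a
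smooth utility \citep{Srivastava13}. \citet{Edalat14} design policies
through large deviations. These results do not say whether a simple
policy can match the whole output law of an optimal policy that
exploits the dependence in the input.

In this paper, we study the two questions of \citet{Xia20} for storage
MDPs. The battery is lossless, the actions are continuous, and the input
is driven by a finite ergodic Markov chain that the controller cannot
influence. We prescribe a target law $\nu$ and let $B^*(\nu)$ be the
least capacity with which some policy dominates $\nu$ in the second
order. We measure suboptimality in extra capacity, in units of one
period of rated output. This makes one guarantee cover all risk-averse
metrics at once.

We make three contributions. First, if the transition probabilities
from any two states differ by at most a factor $\psi$, then one monotone
curve meets the target with capacity $B^*(\nu)+\psi-1$
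(Theorem~\ref{th_curve}). The curve does not use the state of the
chain, while the competing policies may use the state and the entire
history. Power limits and wind abandonment are allowed. Second, under
the same assumption, an iteration that reads only recorded inputs finds
a curve that meets the target approximately. Its sample size does not
depend on the number of states (Theorem~\ref{th_learn}). Third, for
every ergodic input and without power limits, dynamic programming can
be restored by reversing time. The resulting Bellman equation
determines $B^*(\nu)$ and the set of attainable laws up to additive
constants in the capacity (Theorems~\ref{th_bellman}
and~\ref{th_exact}). To the best of our knowledge, capacity guarantees
that are uniform over all target laws were not known for dependent
inputs.

We borrow several tools. Performance potentials and difference formulas
come from \citet{Cao07}, utility functions as multipliers of dominance
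constraints from \citet{Dentcheva03}, and drift-plus-penalty rules from
the work represented by \citet{Huang13}. Other sources are credited
where they are used. The two main new steps are
Lemma~\ref{lem_threshold}, which bounds the value of knowing the state,
and Lemma~\ref{lem_delay}, which makes a target hold in every state
after a bounded delay.

Section~\ref{sec_model} formulates the problem.
Section~\ref{sec_sens} derives a difference formula and the guarantee
for a single curve, and Section~\ref{sec_algo} gives the algorithm.
Section~\ref{sec_ergodic} treats general ergodic inputs.
Section~\ref{sec_examples} tests the sharpness of the results, and
Section~\ref{sec_conclusion} concludes.

\section{Problem Formulation}\label{sec_model}
The environment has a state $X_t$ in a finite set $\mathcal S$ and
produces an input $R_t$ in a finite subset of $[0,1]$. Given the entire
past with $X_{t-1}=i$, the pair $(X_t,R_t)$ equals $(j,r)$ with
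probability $p(j,r|i)$. The following assumption holds throughout.

\begin{assumption}\label{as_ergodic}
The matrix $\bm P$ with entries $P(i,j)=\sum_r p(j,r|i)$ is irreducible
and aperiodic.
\end{assumption}

We denote its stationary distribution by $\bm\pi$. After observing
$(X_t,R_t)$, the controller chooses a \emph{release} $U_t$ and an
\emph{output} $Y_t$. The difference $U_t-Y_t$ is abandoned. The battery
level $b_t$ and the actions must satisfy
\begin{equation}\label{eq_model}
b_t=b_{t-1}+R_t-U_t\in[0,B],\qquad 0\le Y_t\le U_t,\qquad U_t\in I(R_t),
\end{equation}
where $I(r):=[r-M,r+M]\cap[0,1]$. Here $B$ is the capacity and $M>0$ is
the power limit. If $M\ge1$, we say that there is no power limit. The
wind farm of \citet{Xia20} is the case where $R_t$ is a function of
$X_t$, except that we do not discretize the actions. Independent
identically distributed inputs correspond to $|\mathcal S|=1$.

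\begin{definition}
A \emph{steady state} with capacity $B$ is a stationary process
$(X_t,R_t,b_t,U_t,Y_t)_{t\in\mathbb Z}$ that satisfies
\eqref{eq_model} and in which $(X_t,R_t)$ has law
$p(\cdot,\cdot|X_{t-1})$ given the history $\mathcal F_{t-1}$. The set
of possible laws of $Y_t$ is denoted by $\mathcal N(B)$.
\end{definition}

These are closed linear conditions on probability measures over a
compact path space. Hence $\mathcal N(B)$ is convex and weakly compact.
Averaging the time shifts of a path law shows that $\mathcal N(B)$
contains every limit point of $\frac1T\sum_{t\le T}\mathrm{Law}(Y_t)$,
under any randomized history-dependent policy. Conversely, the
conditional law of the actions given $(X_t,R_t,b_{t-1})$ turns a steady
state into a stationary policy with an invariant distribution.
Distribution optimization is thus the problem
\[
J^*(B):=\sup\{J(\nu):\nu\in\mathcal N(B)\}
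\]
for a given metric $J$.

For a law $\nu$ on $[0,1]$, define
$s_\nu(y):=\int(y-u)^+\nu(du)$. Let $L_\nu(q)$ be the integral of the
quantile function of $\nu$ over $[0,q]$. We use the same notation for
random variables.

\begin{definition}
A random variable $U$ in $[0,1]$ \emph{meets} the target $\nu$ if
$s_U\le s_\nu$ on $[0,1]$. We denote by $B^*(\nu)\in[0,\infty]$ the
least capacity of a steady state whose release meets $\nu$.
\end{definition}

A finite $B^*(\nu)$ is attained, by compactness. Meeting $\nu$ is
second-order stochastic dominance. It is equivalent to $L_U\ge L_\nu$,
and also to $\E f(U)\ge\int f\,d\nu$ for all continuous nondecreasing
concave $f$. When the means are equal, it is the convex order
$U\preceq\nu$, that is, $\E f(U)\le\int f\,d\nu$ for all continuous
convex $f$ \citep{Shaked07}. Clearly $\nu\in\mathcal N(B)$ implies
$B^*(\nu)\le B$.

Suppose that $U$ meets $\nu$. Choose a \emph{cap} $\bar y\in[0,1]$ such
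that $Y=\min\{U,\bar y\}$ has the same mean as $\nu$. For $y\le\bar y$
we have $s_Y(y)=s_U(y)\le s_\nu(y)$, and for $y\ge\bar y$ we have
$s_Y(y)=y-\E Y\le s_\nu(y)$. Therefore
\begin{equation}\label{eq_cap}
\min\{U,\bar y\}\preceq\nu .
\end{equation}
Nothing is abandoned if the mean of $\nu$ equals the mean input.

We call $J$ \emph{risk averse} if $\nu'\preceq\nu$ implies
$J(\nu')\ge J(\nu)$. Examples are concave expected utilities, the
lower-tail conditional value at risk (CVaR), and the mean-variance
metric. With $m_n$ the $n$th central moment, another example is
\[
\E Y-\beta_2m_2+\beta_3m_3-\beta_4m_4,\qquad
\beta_2,\beta_4\ge0,\quad 3\beta_3^2\le8\beta_2\beta_4,
\]
because $\beta_2x^2-\beta_3x^3+\beta_4x^4$ is then convex.

Next, we introduce the simple policies. Let $[u]_r$ be the point of
$I(r)$ nearest to $u$. It lies between $u$ and $r$.

\begin{definition}
A \emph{rule curve} for capacity $B$ is a nondecreasing 1-Lipschitz
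function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=0$ and
$\varphi(B+1)=1$. It prescribes the release
$U_t=[\varphi(b_{t-1}+R_t)]_{R_t}$.
\end{definition}

With $e=b_{t-1}+R_t$, both $\varphi(e)$ and $R_t$ lie in $[e-B,e]$.
Hence a rule curve always respects \eqref{eq_model}.

\begin{lemma}\label{lem_stable}
Let $h,h':\mathbb R\to[0,1]$ be nondecreasing and 1-Lipschitz, and let
$u=[h(x+r)]_r$ and $u'=[h'(x'+r')]_{r'}$. Then
\begin{equation}\label{eq_stable}
|u-u'|+|(x+r-u)-(x'+r'-u')|\le|x-x'|+|r-r'|+2\|h-h'\|_\infty .
\end{equation}
Under a rule curve, or under one rule curve for each value of $X_t$, a
steady state exists. From every initial condition, the empirical law of
the release converges weakly to its steady-state law, almost surely.
\end{lemma}
\begin{proof}
The number $u$ is the median of $r-M$, $h(x+r)$, and $r+M$. Thus $u$
and $x+r-u$ are both nondecreasing in $x$ and in $r$, and their sum is
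$x+r$. Changing $x$, $r$, and $h$ one at a time gives
\eqref{eq_stable}.

The chain $(X_t,b_t)$ is Feller on a compact space, so a steady state
exists. For a Lipschitz function $f$, the time average of $f(U_t)$
converges in this steady state by Birkhoff's theorem. By
\eqref{eq_stable}, two runs driven by the same environment satisfy
$\sum_t|U_t-U_t'|\le B$. The limit therefore does not depend on the
initial level, and it is a shift-invariant function of the ergodic
sequence $(X_t,R_t)$. It must equal $\E f(U_0)$. Every initial state is
covered because $\pi(i)>0$.
\end{proof}

We measure how far the steady-state release $U$ of a rule curve is from
meeting $\nu$ by
\[
\err(\varphi):=\|(s_U-s_\nu)^+\|,
\]
where $\|\cdot\|$ is the norm of $L^2[0,1]$. The target is met exactly
when $\err(\varphi)=0$. Summing \eqref{eq_stable} over time shows that
$|\err(\varphi)-\err(\varphi')|\le2\|\varphi-\varphi'\|_\infty$.

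\section{Sensitivity-Based Analysis of Rule Curves}\label{sec_sens}
In this section and the next, the power limit is arbitrary and we make
one more assumption.

\begin{assumption}\label{as_psi}
There is $\psi<\infty$ such that $p(j,r|i)\le\psi\,p(j,r|i')$ for all
$i,i',j,r$.
\end{assumption}

It holds if $\bm P$ is positive and $R_t$ is a deterministic or noisy
observation of $X_t$. For independent inputs we can take $\psi=1$.

\subsection{An Auxiliary System}
Fix a target $\nu$, a number $\varepsilon\in(0,1)$, and
$\gamma:=1-\varepsilon$. Let $\mathcal K$ be the cone of nonnegative
functions in $L^2[0,1]$. For $\kappa\in\mathcal K$, define
\[
c_\kappa(u):=\int_0^1\kappa(y)(y-u)^+dy,\qquad
K_\kappa(u):=\int_u^1\kappa(y)\,dy,
\]
\[
h_\kappa(z):=\argmin_{u\in[0,1]}\Big\{c_\kappa(u)+\tfrac12(u-z)^2\Big\}.
\]
The penalty $c_\kappa$ is convex with derivative $-K_\kappa\le0$. Hence
$h_\kappa$ is nondecreasing and 1-Lipschitz, and $h_\kappa(z)\ge z$ for
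$z\le1$. Strong convexity gives
$\|h_\kappa-h_{\kappa'}\|_\infty\le\|K_\kappa-K_{\kappa'}\|_\infty
\le\|\kappa-\kappa'\|$.

The auxiliary system tracks a \emph{deficit} $D_t$, the energy missing
from a full battery. It has no capacity constraint, and a fraction
$\varepsilon$ of the deficit is forgiven in each period:
\begin{equation}\label{eq_aux}
U_t=[h_\kappa(R_t-\gamma D_{t-1})]_{R_t},\qquad
D_t=\gamma D_{t-1}+U_t-R_t=:\Gamma_{R_t}(D_{t-1}).
\end{equation}
Each $\Gamma_r$ is nondecreasing and $\gamma$-Lipschitz, and it
preserves both $[0,\infty)$ and $[0,1/\varepsilon]$. For stationary
inputs, \eqref{eq_aux} therefore has a unique stationary solution in
$[0,1/\varepsilon]$, which is a function of the current and past inputs.
For this solution we write $S_\kappa:=s_{U_t}$.

Since $U_t$ minimizes
$c_\kappa(u)+\frac12(u-R_t+\gamma D_{t-1})^2$ over $I(R_t)$, convexity
and the first-order condition give
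\begin{equation}\label{eq_foc}
c_\kappa(U_t)-c_\kappa(u)\le K_\kappa(U_t)(u-U_t)\le D_t(u-U_t),
\qquad u\in I(R_t).
\end{equation}
We tune the penalty by raising $\kappa$ where the target is missed:
\[
\Phi(\kappa):=\Big[\big(1-\tfrac{\varepsilon^2}{5}\big)\kappa
+\tfrac{\varepsilon}{5}(S_\kappa-s_\nu)\Big]^+ .
\]

\begin{lemma}\label{lem_contract}
The map $\Phi$ is a contraction of $\mathcal K$ with modulus at most
$1-\varepsilon^2/10$. Its fixed point $\kappa^*$ satisfies
\begin{equation}\label{eq_fixed}
\varepsilon\kappa^*=(S_{\kappa^*}-s_\nu)^+ .
\end{equation}
\end{lemma}
\begin{proof}
Drive the stationary systems for $\kappa$ and $\kappa'$ by the same
inputs, and put $d_t:=D_t-D_t'$. By \eqref{eq_stable},
\[
|U_t-U_t'|+|d_t|\le|d_{t-1}|+2\|\kappa-\kappa'\|.
\]
Taking expectations yields
$\|S_\kappa-S_{\kappa'}\|\le\E|U_t-U_t'|\le2\|\kappa-\kappa'\|$.

Next, note that $\langle\kappa,S_{\kappa'}\rangle=\E c_\kappa(U_t')$.
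Apply \eqref{eq_foc} to each system, with $u$ the release of the other,
and add. We obtain
\[
\langle\kappa-\kappa',S_\kappa-S_{\kappa'}\rangle
\le-\E[d_t(U_t-U_t')]=-\E[d_t(d_t-\gamma d_{t-1})]\le0,
\]
by stationarity and the Cauchy--Schwarz inequality. Consequently,
\[
\|\Phi(\kappa)-\Phi(\kappa')\|^2\le
\Big[\big(1-\tfrac{\varepsilon^2}{5}\big)^2+\tfrac{4\varepsilon^2}{25}\Big]
\|\kappa-\kappa'\|^2
\le\big(1-\tfrac{\varepsilon^2}{5}\big)\|\kappa-\kappa'\|^2 .
\]
Finally, $\Phi(\kappa^*)=\kappa^*$ says that
$S_{\kappa^*}-s_\nu=\varepsilon\kappa^*$ where $\kappa^*>0$, and that
$S_{\kappa^*}\le s_\nu$ where $\kappa^*=0$.
\end{proof}

\subsection{Performance Difference of the Storage Requirement}
We now show that the tuned system never builds up a large deficit.
Suppose that $B:=B^*(\nu)<\infty$, and fix a capacity
\begin{equation}\label{eq_a}
a\ge B+\psi-1 .
\end{equation}
Take a steady state with capacity $B$ whose release $\tilde U_t$ meets
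$\nu$. Its deficit $\tilde D_t\in[0,B]$ obeys
$\tilde D_t=\tilde D_{t-1}+\tilde U_t-R_t$. On the same probability
space, let $(U_t,D_t)$ be the stationary solution of \eqref{eq_aux} for
$\kappa^*$. Put $\chi_t:=\ind\{D_t>a\}$.

We define a \emph{potential} $g$ on $\mathcal S\times[0,\infty)$ as the
bounded solution of
\begin{equation}\label{eq_g}
\begin{aligned}
g(i,x)&=\ind\{x>0\}\big[\ind\{x>a\}+\gamma\bar g(i,x)\big],\\
\bar g(i,x)&:=\sum_{j,r}p(j,r|i)\,g(j,\Gamma_r(x)).
\end{aligned}
\end{equation}
It is the expected discounted time spent above $a$ before the deficit
vanishes. Iterating \eqref{eq_g} from zero shows that $g$ is
nonnegative and nondecreasing in $x$. Write $g_t:=g(X_t,D_t)$ and
$\bar g_t:=\bar g(X_t,D_t)=\E[g_{t+1}|\mathcal F_t]$.

We have $\chi_t\ge g_t-\gamma\bar g_t$, with equality when $D_t>0$. By
stationarity,
\begin{align*}
\E[\chi_tD_t]&=\E[g_t(D_t-\gamma D_{t-1})]=\E[g_t(U_t-R_t)],\\
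\E[\chi_t\tilde D_t]&\ge\E[g_t(\tilde D_t-\gamma\tilde D_{t-1})]
\ge\E[g_t(\tilde U_t-R_t)].
\end{align*}
Subtracting gives a one-sided performance difference formula.

\begin{lemma}\label{lem_diff}
The two systems satisfy
$\E[\chi_t(D_t-\tilde D_t)]\le\E[g_t(U_t-\tilde U_t)]$.
\end{lemma}

The potential depends on the state as well as on the deficit, and the
competing policy can exploit this dependence. The next lemma limits the
advantage.

\begin{lemma}\label{lem_threshold}
There is a bounded nondecreasing function $\theta$ on $[0,\infty)$ with
$\theta(0)=0$ such that, for every $x\ge0$,
\begin{equation}\label{eq_threshold}
\E\Big[(g_t-\theta(x))^+\ind\{D_t\le x\}
+(\theta(x)-g_t)^+\ind\{D_t\ge x\}\Big]\le(\psi-1)\,\E\chi_t .
\end{equation}
\end{lemma}
\begin{proof}
For $\xi=(j,r)$, put $G_\xi(x):=g(j,\Gamma_r(x))$ and
$\rho(\xi):=\min_ip(\xi|i)$. Then
$\rho(\xi)\le p(\xi|i)\le\psi\rho(\xi)$ for all $i$. Define the
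nondecreasing functions
\[
v(x):=\frac{\sum_\xi\rho(\xi)G_\xi(x)}{\sum_\xi\rho(\xi)},\qquad
\theta(x):=\ind\{x>0\}\big[\ind\{x>a\}+\gamma v(x)\big].
\]
For $x=0$ the left side of \eqref{eq_threshold} vanishes. Fix $x>0$ and
write $v=v(x)$. By \eqref{eq_g}, the random variable inside the
expectation is at most
\begin{equation}\label{eq_viol}
(\bar g_t-v)^+\ind\{D_t\le x\}+(v-\bar g_t)^+\ind\{D_t\ge x\}.
\end{equation}

Let $u_+:=\E[(g_{t+1}-v)^+|\mathcal F_t]$ and
$u_-:=\E[(v-g_{t+1})^+|\mathcal F_t]$, so that $\bar g_t-v=u_+-u_-$. On
$\{D_t\le x\}$, the monotonicity of $G_\xi$ and the definition of $v$
give
\[
u_+\le\psi\sum_\xi\rho(\xi)(G_\xi(x)-v)^+
=\psi\sum_\xi\rho(\xi)(v-G_\xi(x))^+\le\psi u_- .
\]
In the same way, $u_-\le\psi u_+$ on $\{D_t\ge x\}$. At most one term
of \eqref{eq_viol} is nonzero, so \eqref{eq_viol} is at most
$(\psi-1)\min\{u_+,u_-\}$.

Finally, $\min\{u_+,u_-\}=u_+-(\bar g_t-v)^+$. Stationarity and the
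inequality $g_t\le\chi_t+\bar g_t$ give
\[
\E\min\{u_+,u_-\}=\E(g_t-v)^+-\E(\bar g_t-v)^+\le\E\chi_t .\qedhere
\]
\end{proof}

\noindent\textbf{Remark~1.} The last display is a discrete form of
Tanaka's formula. Whenever the state puts the potential on the wrong
side of a threshold, the potential has a chance to cross that threshold
in the next period. Stationarity limits the total size of such
crossings, whatever the capacity.

\medskip
Each $\kappa\in\mathcal K$ defines a rule curve for capacity $a$ by
\begin{equation}\label{eq_curve}
\varphi_\kappa(e):=\min\{e^+,\,h_\kappa(e-a)\}.
\end{equation}

\begin{lemma}\label{lem_bound}
Under \eqref{eq_a}, we have $D_t\le a$ almost surely. Moreover, for
every $\kappa\in\mathcal K$,
\begin{equation}\label{eq_err}
\err(\varphi_\kappa)\le\sqrt{\varepsilon a}+\varepsilon a
+2\|\kappa-\kappa^*\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $K=K_{\kappa^*}$ and $S=S_{\kappa^*}$. First, we bound the
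deficit. We have
\[
U_t-\tilde U_t=\int_0^1\sigma_y\,dy,\qquad
\sigma_y:=\ind\{\tilde U_t\le y\}-\ind\{U_t\le y\}.
\]
If $\sigma_y=1$, then $\tilde U_t\le y<U_t$, and \eqref{eq_foc} with
$u=\tilde U_t$ gives $D_t\le K(U_t)\le K(y)$. If $\sigma_y=-1$, it
gives $D_t\ge K(U_t)\ge K(y)$. Lemma~\ref{lem_threshold} with $x=K(y)$
therefore yields
\begin{equation}\label{eq_split}
\E[g_t(U_t-\tilde U_t)]\le(\psi-1)\E\chi_t
+\int_0^1\theta(K(y))\,\E\sigma_y\,dy .
\end{equation}

We claim that the last integral is nonpositive. For $\ell\ge0$, the set
$\{y:\theta(K(y))>\ell\}$ is either empty or an interval from $0$ to
some $y_\ell$. In the latter case, the integral of $\E\sigma_y$ over it
equals
\[
s_{\tilde U_t}(y_\ell)-S(y_\ell)\le s_\nu(y_\ell)-S(y_\ell).
\]
Suppose that the right side is positive. By \eqref{eq_fixed},
$\kappa^*$ vanishes near $y_\ell$, so $\theta(K(y))$ is constant on a
neighborhood of $y_\ell$ in $[0,1]$. This forces $y_\ell=1$ and
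$\theta(K(1))>\ell$, which contradicts $\theta(K(1))=\theta(0)=0$.
Integrating over $\ell$ proves the claim.

Lemma~\ref{lem_diff} and \eqref{eq_split} now give
$\E[\chi_tD_t]\le(B+\psi-1)\E\chi_t\le a\,\E\chi_t$. This says that
$\E(D_t-a)^+\le0$.

Second, we bound the violation of the target. By \eqref{eq_fixed} and
\eqref{eq_foc},
\[
\varepsilon\|\kappa^*\|^2=\langle\kappa^*,S-s_\nu\rangle
\le\E[c_{\kappa^*}(U_t)-c_{\kappa^*}(\tilde U_t)]
\le\E[D_t(\tilde U_t-U_t)]\le a .
\]
Hence $\|(S-s_\nu)^+\|=\varepsilon\|\kappa^*\|\le\sqrt{\varepsilon a}$.

Third, we return to the real battery. Put $b_t:=a-D_t\in[0,a]$ and
$e_t:=b_{t-1}+\varepsilon D_{t-1}+R_t$, so that $b_t=e_t-U_t$. Since
$U_t\le e_t$ and $[\cdot]_r$ is nondecreasing,
\[
[\varphi_{\kappa^*}(e_t)]_{R_t}=\min\{[e_t]_{R_t},U_t\}=U_t .
\]
Let $(U_t',b_t')$ be a run of $\varphi_\kappa$ on the same inputs. By
\eqref{eq_stable},
\[
|U_t'-U_t|+|b_t'-b_t|\le|b_{t-1}'-b_{t-1}|+\varepsilon a
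+2\|\kappa-\kappa^*\|.
\]
Averaging over time shows that the steady-state shortfall curve of
$\varphi_\kappa$ is uniformly within
$\varepsilon a+2\|\kappa-\kappa^*\|$ of $S$. This proves
\eqref{eq_err}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th_curve}
Under Assumptions~\ref{as_ergodic} and~\ref{as_psi}, and for any power
limit, let $\nu$ be a target with $B^*(\nu)\le B<\infty$. Then some rule
curve for capacity
\[
B+\psi-1
\]
meets $\nu$. With a suitable cap, its steady-state output satisfies
$Y\preceq\nu$. Consequently, for every risk-averse metric $J$, the
supremum of $J$ over caps and rule curves for capacity $B+\psi-1$ is at
least $J^*(B)$.
\end{theorem}
\begin{proof}
Put $a=B+\psi-1$. Lemma~\ref{lem_bound}, with $\kappa=\kappa^*$ and
$\varepsilon\to0$, gives rule curves for capacity $a$ whose errors tend
to zero. The rule curves for capacity $a$ form a compact set in the
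uniform norm, and $\err$ is continuous on it. Hence one of them has
error zero. The second statement follows from \eqref{eq_cap}. The third
follows by applying the second to each $\nu\in\mathcal N(B)$.
\end{proof}

\noindent\textbf{Remark~2.} A rule curve reads only the battery level
and the current input. Theorem~\ref{th_curve} therefore also applies
when $X_t$ is hidden from the controller. Under
Assumption~\ref{as_psi}, observing the state, remembering the past, and
randomizing are together worth at most $\psi-1$ units of capacity, for
every risk-averse metric.

\section{Optimization Algorithm}\label{sec_algo}
The map $\Phi$ depends on the model only through $S_\kappa$, which can
be estimated by running \eqref{eq_aux} on recorded inputs. This gives
Algorithm~\ref{algo}. It is a sampled version of the projection method
for strongly monotone variational inequalities \citep{Facchinei03}.

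\begin{algorithm}[htbp]
\caption{Fitting a rule curve to a target law.}\label{algo}
\begin{algorithmic}[1]
\State given $\nu$, a capacity $a$, and parameters $\varepsilon,N,T$,
set $\kappa^{(0)}:=0$;
\For{$l=0,\dots,N-1$}
\State run \eqref{eq_aux} with $\kappa^{(l)}$ on the next $T$ recorded
inputs, from zero deficit;
\State set $\hat S(y):=\frac1T\sum_{t=1}^T(y-U_t)^+$;
\State set $\kappa^{(l+1)}:=\big[(1-\frac{\varepsilon^2}{5})\kappa^{(l)}
+\frac{\varepsilon}{5}(\hat S-s_\nu)\big]^+$;
\EndFor
\State \Return the curve $\hat\varphi:=\varphi_{\kappa^{(N)}}$ defined
by \eqref{eq_curve}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th_learn}
Under Assumptions~\ref{as_ergodic} and~\ref{as_psi}, and for any power
limit, suppose that $B^*(\nu)+\psi-1\le a<\infty$. Let
$\varepsilon\in(0,1)$, $N\ge20\varepsilon^{-2}\ln(1/\varepsilon)$, and
$T\ge\psi^2\varepsilon^{-4}$. From a single record of $NT$ consecutive
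inputs, with any initial state, Algorithm~\ref{algo} returns a rule
curve for capacity $a$ with
\[
\E\err(\hat\varphi)\le\sqrt{\varepsilon a}+(a+10)\varepsilon .
\]
\end{theorem}
\begin{proof}
First, we couple two runs of \eqref{eq_aux} with the same $\kappa$,
started from arbitrary states and from deficits $x$ and $x'$. Since
$\sum_\xi\min_ip(\xi|i)\ge1/\psi$, we can make the two environments draw
the same pair $(j,r)$ with probability at least $1/\psi$ in each period,
and agree from then on. The expected number of periods with different
inputs is at most $\psi-1$. Summing \eqref{eq_stable} gives
\begin{equation}\label{eq_couple}
\E\sum_{t\ge1}|U_t-U_t'|\le|x-x'|+\psi-1 .
\end{equation}

Second, we bound the estimation error. Condition on the states and
inputs before block $l$, which fixes $\kappa=\kappa^{(l)}$. Comparison
with a stationary run in \eqref{eq_couple} bounds the bias of
$\hat S(y)$ by
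\[
\frac{1/\varepsilon+\psi-1}{T}\le\frac{\psi}{\varepsilon T}\le\varepsilon^2 .
\]
Now reveal the pairs $(X_t,R_t)$ of the block one at a time. Changing
the $t$th pair changes $U_t$ and $D_t$ by at most $1$ in total, by
\eqref{eq_stable}. By \eqref{eq_couple}, it changes the conditional
expectation of $T\hat S(y)$ by at most $\psi$. Martingale increments are
orthogonal, so the variance of $\hat S(y)$ is at most
$\psi^2/T\le\varepsilon^4$. It follows that
$\E\|\hat S-S_\kappa\|\le2\varepsilon^2$.

Third, Lemma~\ref{lem_contract} gives
\[
\E\|\kappa^{(l+1)}-\kappa^*\|\le
\big(1-\tfrac{\varepsilon^2}{10}\big)\E\|\kappa^{(l)}-\kappa^*\|
+\tfrac25\varepsilon^3 .
\]
By \eqref{eq_fixed}, $\|\kappa^*\|\le1/\varepsilon$. Hence
$\E\|\kappa^{(N)}-\kappa^*\|\le
\varepsilon^{-1}\exp(-N\varepsilon^2/10)+4\varepsilon\le5\varepsilon$,
and \eqref{eq_err} completes the proof.
\end{proof}

\noindent\textbf{Remark~3.} The algorithm neither observes the states
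nor estimates transition probabilities. Its error also controls the
largest violation of the target. Indeed, $s_U-s_\nu$ is 1-Lipschitz and
vanishes at $0$, so $\max_y(s_U-s_\nu)(y)\le(3\err^2)^{1/3}$.

\section{General Ergodic Inputs}\label{sec_ergodic}
In this section we drop Assumption~\ref{as_psi} and assume that there
is no power limit. The role of $\psi$ passes to the uniform mixing time
\[
k:=\min\big\{n\ge0:\ |P^n(i,j)-\pi(j)|\le\pi(j)/4\ \text{for all }i,j\big\}.
\]
Note that $k=0$ when $|\mathcal S|=1$.

\subsection{Decoupling the States}
Dynamic programming fails because the target couples the states: a poor
release in one state can be offset in another. The following lemma
removes this coupling at a bounded cost. It is in the spirit of the
exact stopping rules of \citet{Lovasz95}, with the added requirement
that every period receive the same total weight.

\begin{lemma}\label{lem_delay}
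If $B^*(\nu)\le B<\infty$, there is a steady state with capacity $B+2k$
whose release meets $\nu$ conditionally on each value of $X_t$.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Let $\bm Q:=\bm P^k$, let $\bm\Pi$ have all rows
equal to $\bm\pi$, and put $\bm\Delta:=\bm Q-\bm\Pi$. Then
$\bm\Pi\bm\Delta=\bm\Delta\bm\Pi=\bm0$, and induction gives
$|\Delta^n(i,j)|\le4^{-n}\pi(j)$. Define
\[
\bm A:=\tfrac14\bm\Pi-\sum_{n\ge2}(n-1)\bm\Delta^n .
\]
Since $\sum_{n\ge2}(n-1)4^{-n}=1/9$, we have
$0\le A(i,j)\le\frac{13}{36}\pi(j)\le\frac12Q(i,j)$. Moreover,
\begin{equation}\label{eq_A}
(\bm I-\bm Q)\bm A(\bm I-\bm Q)=-\bm\Delta^2=\bm\Pi-\bm Q^2 .
\end{equation}

Take a steady state with capacity $B$ whose release meets $\nu$, and put
\[
\alpha_t:=A(X_t,X_{t+k})/Q(X_t,X_{t+k})\in[0,\tfrac12].
\]
We hold back $U_t$ and deliver it at the times $t+k$, $t+2k$, and
$t+3k$, in the respective fractions
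\[
w_{t,1}:=\alpha_t,\qquad w_{t,2}:=1-\alpha_t-\alpha_{t+k},\qquad
w_{t,3}:=\alpha_{t+k}.
\]
Each fraction is known when it is delivered. The new release is
\[
U_t'=\alpha_{t-k}U_{t-k}+(1-\alpha_{t-2k}-\alpha_{t-k})U_{t-2k}
+\alpha_{t-2k}U_{t-3k},
\]
which is a convex combination. At time $t$, the undelivered fractions of
$U_s$, $U_{s-k}$, and $U_{s-2k}$, for $t-k<s\le t$, are $1$,
$1-\alpha_{s-k}$, and $\alpha_{s-k}$. In total they sum to $2k$. Adding
the undelivered energy to $b_t$ thus gives a steady state with capacity
$B+2k$.

By \eqref{eq_A},
\[
\E\Big[\sum_{n=1}^3w_{0,n}\ind\{X_{nk}=j\}\Big|\mathcal F_0\Big]
=(\bm A+\bm Q^2-\bm A\bm Q-\bm Q\bm A+\bm Q\bm A\bm Q)(X_0,j)=\pi(j).
\]
For $f(u)=(y-u)^+$, convexity and stationarity now give
\[
\E[f(U_t')\ind\{X_t=j\}]\le
\E\Big[f(U_0)\sum_{n=1}^3w_{0,n}\ind\{X_{nk}=j\}\Big]
\le\pi(j)s_\nu(y).\qedhere
\]
\end{proof}

\subsection{A Bellman Equation in Reversed Time}
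For a bounded random variable $Z$, define its \emph{tail curve}
\[
H_Z(q):=\max\{\E[Zw]:0\le w\le1,\ \E w=q\},\qquad q\in[0,1].
\]
It equals $\int_0^qz$, where $z$ is the nonincreasing rearrangement of
$Z$. Thus it is concave and determines the law of $Z$. Let $\cav f$
denote the least nondecreasing concave majorant of $f$ on $[0,1]$.

The next lemma solves the problem for one period. Its construction is
the known projection in the convex order on the line
\citep{Alfonsi20,Backhoff20}. We include a proof of the form we need.

\begin{lemma}\label{lem_iron}
Let $Z\ge-1$ be bounded. If $U$ meets $\nu$ and $Z+U\ge0$, then
\[
H_{Z+U}\ge\cav(H_Z+L_\nu).
\]
Equality holds for some $U=h(-Z)$ that meets $\nu$, where
$h:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz with $h(1)=1$.
\end{lemma}
\begin{proof}
If $w$ attains $H_Z(q)$, then
$\E[(Z+U)w]\ge H_Z(q)+L_U(q)\ge H_Z(q)+L_\nu(q)$. Since $H_{Z+U}$ is
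concave and nondecreasing, the inequality follows.

For the equality, let $y$ be the quantile function of $\nu$, and put
$f:=H_Z+L_\nu$, so that $f'=z+y$. Let $\hat f$ be the least concave
majorant of $f$, and put $d:=\hat f'$ and $\eta:=d-z$. Almost everywhere
on $\{\hat f=f\}$, we have $\eta=y$. On a component $(q_1,q_2)$ of
$\{\hat f>f\}$, the function $d$ is constant, so $\eta$ is
nondecreasing. There
\[
\int_{q_1}^q(\eta-y)=\hat f(q)-f(q)\ge0,
\]
with equality at $q=q_2$. Thus $\eta\preceq y$ under the uniform law on
$(q_1,q_2)$. In particular, $\eta$ stays between $y(q_1+)$ and
$y(q_2-)$ on that interval.

It follows that $\eta\preceq\nu$ under the uniform law on $[0,1]$, and
that $\eta$ is nondecreasing outside a null set. Since
$-z=\eta+(-d)$ is a sum of two nondecreasing functions, we can write
$\eta=h_0(-z)$ for a nondecreasing 1-Lipschitz
$h_0:\mathbb R\to[0,1]$. Put $h(x):=\max\{h_0(x),\min\{x,1\}\}$. Then
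$U=h(-Z)\ge h_0(-Z)$ meets $\nu$, and $Z+U$ has the law of $d^+$. Hence
$H_{Z+U}(q)=\int_0^qd^+=\cav f(q)$.
\end{proof}

Let $p^*(i,r|j):=\pi(i)p(j,r|i)/\pi(j)$ be the time-reversed kernel. For
continuous functions $W(i,\cdot)$ on $[0,1]$, define
\[
\mathcal MW(j,q):=\max\sum_{i,r}p^*(i,r|j)\big[W(i,q_{ir})-rq_{ir}\big],
\]
where the maximum is over $q_{ir}\in[0,1]$ with
$\sum_{i,r}p^*(i,r|j)q_{ir}=q$.

Suppose that $X_{t-1}$ has law $\bm\pi$ and that $W(i,\cdot)$ is the
tail curve of the deficit $D_{t-1}$ given $X_{t-1}=i$. Then
\begin{equation}\label{eq_mix}
\mathcal MW(j,\cdot)\ \text{is the tail curve of}\ D_{t-1}-R_t\
\text{given}\ X_t=j .
\end{equation}
To see this, split the weight $w$ according to $(X_{t-1},R_t)$, and use
the conditional independence of $D_{t-1}$ and $(X_t,R_t)$ given
$X_{t-1}$. This is the CVaR decomposition of \citet{Pflug16} and
\citet{Chow15}, applied to the reversed chain.

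We arrive at the operator
\[
\mathcal BW(j,\cdot):=\cav\big(L_\nu+\mathcal MW(j,\cdot)\big).
\]
It is monotone and nonexpansive in the uniform norm. Starting from
$W_0:=0$, the value iteration $W_{n+1}:=\mathcal BW_n$ is nondecreasing
in $n$, since $W_1\ge0$. Define
\[
C(\nu):=\sup\{W_n(j,q)/q:\ n\ge0,\ j\in\mathcal S,\ 0<q\le1\}.
\]

\begin{theorem}\label{th_bellman}
Under Assumption~\ref{as_ergodic} and without a power limit, every law
$\nu$ on $[0,1]$ satisfies
\[
B^*(\nu)\le C(\nu)\le B^*(\nu)+2k .
\]
In particular, $C(\nu)=B^*(\nu)$ when $|\mathcal S|=1$. If
$C(\nu)<\infty$, then $W_n$ converges uniformly to a solution of
$W=\mathcal BW$. This solution yields one rule curve for each state,
with capacity $C(\nu)$, whose steady-state release meets $\nu$
conditionally on each state.
\end{theorem}
\begin{proof}
First, suppose that $B^*(\nu)<\infty$. Take the steady state of
Lemma~\ref{lem_delay}, with capacity $a=B^*(\nu)+2k$. Let
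$\tilde W(j,\cdot)$ be the tail curve of $D_t=a-b_t$ given $X_t=j$.
Since $D_t=(D_{t-1}-R_t)+U_t\ge0$, Lemma~\ref{lem_iron} and
\eqref{eq_mix} give $\tilde W\ge\mathcal B\tilde W$. Also
$\tilde W\ge W_0$. By monotonicity, $W_n(j,q)\le\tilde W(j,q)\le aq$ for
all $n$. Thus $C(\nu)\le a$.

Second, suppose that $C:=C(\nu)<\infty$. Each $W_n(j,\cdot)$ is concave,
nondecreasing, zero at $0$, and $C$-Lipschitz. Hence $W_n$ converges
uniformly to some $W$ with the same properties, and $W=\mathcal BW$.
Each $W(i,\cdot)$ is the tail curve of a law on $[0,C]$.

Draw $X_0$ from $\bm\pi$, and give $D_0$ that law when $X_0=i$. Apply
Lemma~\ref{lem_iron} to $Z=D_0-R_1$ given $X_1=j$, and call the
resulting function $h_j$. With $U_1=h_{X_1}(R_1-D_0)$, the deficit
$D_1=D_0+U_1-R_1$ has the conditional tail curves $\mathcal BW=W$.
Therefore $(X_1,D_1)$ has the same law as $(X_0,D_0)$. In particular,
$D_1\le C$, so $U_1$ coincides with the release prescribed at the level
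$b_0=C-D_0$ by the rule curves
\[
\varphi_j(e):=\min\{e^+,h_j(e-C)\}.
\]
These curves thus have a steady state that meets $\nu$ in each state.
Hence $B^*(\nu)\le C$.
\end{proof}

\subsection{Arbitrary Metrics}
Quantiles and standardized skewness and kurtosis are not risk averse in
our sense. For them we need to reproduce a law exactly. One more unit of
capacity is enough. The proof combines concavification with
error-diffusion rounding.

\begin{theorem}\label{th_exact}
Under Assumption~\ref{as_ergodic} and without a power limit,
$B^*(\nu)+1\le B$ implies $\nu\in\mathcal N(B)$. Consequently,
\[
\{\nu:C(\nu)\le B-1\}\ \subseteq\ \mathcal N(B)\ \subseteq\
\{\nu:C(\nu)\le B+2k\}.
\]
For every metric $J$, the optimum $J^*(B)$ lies between the suprema of
$J$ over the two outer sets.
\end{theorem}
\begin{proof}
By Theorem~\ref{th_bellman}, only the first statement needs proof.
Suppose that it fails. Since $\mathcal N(B)$ is convex and compact,
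there is a continuous piecewise linear $f$ with
\[
\int f\,d\nu>\max_{\nu'\in\mathcal N(B)}\int f\,d\nu' .
\]
Let $y^*$ maximize $f$, and put $\hat f:=\cav f$. There are points
$0=y_0<\dots<y_n=1$ such that $\hat f$ is linear on each
$[y_{l-1},y_l]$ and $\hat f(y_l)=f(\min\{y_l,y^*\})$ for all $l$.

Take a steady state with capacity $B-1$ whose release $U_t$ meets $\nu$.
Divide the remaining unit of capacity into compartments of sizes
$y_l-y_{l-1}$. When $U_t\in[y_{l-1},y_l]$, we use compartment $l$, whose
content is $x$, say. We release $U_t'=y_l$ if $x+U_t\ge y_l$, and
$U_t'=y_{l-1}$ otherwise. The new content $x+U_t-U_t'$ stays in
$[0,y_l-y_{l-1}]$. The output is $Y_t=\min\{U_t',y^*\}$.

Now $f(Y_t)-\hat f(U_t)$ equals $U_t'-U_t$ times the slope of $\hat f$
on the interval in use. These terms telescope within each compartment,
so their partial sums are bounded. Any limit point
$\nu'\in\mathcal N(B)$ of the averaged output laws therefore satisfies
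\[
\int f\,d\nu'=\E\hat f(U_t)\ge\int\hat f\,d\nu\ge\int f\,d\nu,
\]
which is a contradiction.
\end{proof}

\section{Examples}\label{sec_examples}
The first two examples have no power limit. They show that the orders of
our gaps cannot be improved and that Assumption~\ref{as_psi} cannot be
dropped from Theorem~\ref{th_curve}.

\subsection{A Persistent On-Off Input}
Let $R_t=X_t\in\{0,1\}$ change its value with probability
$\delta=1/(16n)$ in each period, where $n$ is a positive integer. Then
$\psi=16n-1$. Put $\zeta_t:=2R_t-1$. Every bounded adapted process $f_t$
that is jointly stationary with the input satisfies
\begin{equation}\label{eq_onoff}
\E[\zeta_t(f_t-f_{t-1})]=2\delta\,\E[\zeta_tf_t].
\end{equation}
In particular, every steady state with capacity $B$ satisfies
\begin{equation}\label{eq_onoff2}
\E|R_t-U_t|=2\delta\,\E[\zeta_t(b_t-B/2)]\le\delta B .
\end{equation}

Take $B=n/8$. Consider the policy that charges at rate $1/8$ when
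$R_t=1$ and discharges at rate $1/8$ when $R_t=0$, stopping at the
boundaries. With probability at least $15/16$, the last $n$ inputs
agree, and then $\zeta_t(b_t-B/2)=B/2$. Hence
$\E|R_t-U_t|\ge\frac78\delta B$, and
\[
\E[U_t(1-U_t)]\ge\tfrac78\E|R_t-U_t|\ge\tfrac34\delta B .
\]
Let $\nu$ be the law of this release.

Now consider any rule curve, for a capacity $a$. The available energy
changes by $R_t-U_{t-1}$, so $\zeta_t(U_t-U_{t-1})\ge0$. Thus
\eqref{eq_onoff} with $f_t=U_t-\frac12$ gives
$\E|U_t-U_{t-1}|\le\delta$. Both $U_{t-1}$ and $b_{t-1}$ are
nondecreasing functions of the available energy, and $b_t$ has the same
law as $b_{t-1}$. The rearrangement inequality gives
$\E[(b_t-b_{t-1})U_{t-1}]\le0$, and so $\E[(R_t-U_t)U_t]\le\delta$. From
the identity
\[
U_t(1-U_t)=\tfrac12|R_t-U_t|+(R_t-U_t)\big(U_t-\tfrac12\big)
\]
we obtain $\E[U_t(1-U_t)]\le\delta a/2+\delta$.

Both releases have mean $1/2$. A rule curve that meets $\nu$, or merely
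has no larger variance, therefore needs
\[
a\ge\tfrac32B-2\ge B^*(\nu)+\psi/256-2 .
\]
The gap in Theorem~\ref{th_curve} must grow linearly in $\psi$.

Next, let $\nu$ be the law of $R_t$, so that $B^*(\nu)=0$. The steady
state of Theorem~\ref{th_bellman} has $\E[U_t|X_t]=1/2$, and hence
$\E|R_t-U_t|=1/2$. The definition of $k$ gives $(1-2\delta)^{k-1}>1/4$.
By \eqref{eq_onoff2}, $C(\nu)\ge1/(2\delta)>(k-1)/\ln4$. The gap in
Theorem~\ref{th_bellman} must grow linearly in $k$.

\subsection{An Input for Which Every Single Curve Fails}
Here we measure energy in thirds of a unit. Let all $X_t$ and $\xi_t$ be
independent fair bits, and let $R_t=1+\xi_t+X_t-X_{t-1}$. Then $k=1$,
but Assumption~\ref{as_psi} fails. The stationary solution of
$u_t=(u_{t-1}+\xi_t)/2$ is uniform on $[0,1]$. Setting $U_t=1+u_t$ and
$b_t=u_t+X_t$ gives a steady state with capacity $2$. Its release law
$\nu$ is uniform on $[1,2]$.

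Suppose that a rule curve $\varphi$, for any finite capacity, meets
$\nu$. Since $s_\nu(y)=(y-1)^2/2$ on $[1,2]$, its release exceeds $1$
almost surely. In its steady state, put $v_t:=b_t-X_t$, and let
$\underline v$ be the essential infimum of $v_t$. We have
\[
U_t=\varphi(v_{t-1}+1+\xi_t+X_t),\qquad v_t=v_{t-1}+1+\xi_t-U_t .
\]
Taking $\xi_t=0$, $X_t=1$, and $v_{t-1}$ close to $\underline v$ shows
that $\varphi(\underline v+2)\le1$. Then $U_t\le1$ whenever
$\xi_t=X_t=0$ and $v_{t-1}<\underline v+1$. This event has positive
probability, which is a contradiction.

\subsection{The Wind Farm}
The hourly wind transition matrix in \citet{Xia20} is positive. Its
largest ratio within a column is $\psi=0.73/0.05=14.6$.
Theorem~\ref{th_curve} therefore applies to that model, with its power
limit and with or without abandonment. The gap is $13.6$ hours of rated
output. This exceeds the small battery used in that experiment, so for
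this wind model the guarantee is informative for storage lasting days or
longer.

\section{Discussion and Conclusion}\label{sec_conclusion}
For lossless storage with an exogenous finite Markov input, distribution
optimization becomes much simpler once a constant amount of extra
capacity is allowed. If the transition probabilities are comparable
across states, one monotone curve and a cap are sufficient for every
risk-averse metric. A curve for a given target can then be learned
approximately from the inputs alone. If the input is only ergodic and
there is no power limit, a Bellman equation in reversed time describes
all attainable laws up to additive constants in the capacity.

Several problems remain open. Our algorithms take the target as given,
so they do not by themselves select the best target for a particular
metric. We have no guarantee for power limits without
Assumption~\ref{as_psi}, and we do not treat conversion losses or
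networks of batteries. Finally, both main arguments use the exogeneity
of the input, so they do not settle distribution optimization for MDPs
whose actions also steer the environment.

\end{document}
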